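# On the Bahadur–Kiefer distance for smoothed and unsmoothed regression quantiles in nearly linear dimension

Claude

*Autonomous unpublished manuscript*

We study the remainder in the Bahadur representation of a contrast of a regression quantile when the number $p$ of coefficients tends to infinity and $p\le n/(\log n)^{32}$. The covariates may have any nondegenerate log-concave distribution. The errors may be heteroscedastic, provided that near the quantile their conditional density is bounded above and below and has two bounded derivatives. The bandwidth is any $0\le h=o((p/n)^{1/4})$, so the unsmoothed estimator is included. We prove that after a nonrandom centering the remainder is asymptotically normal, with an explicit variance of order $\min\{(p/n)^{1/2},p/(nh)\}$, and we find the leading term of the centering. It follows that centered contrasts have their classical normal limit throughout this range.

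*AMS subject classifications.* Primary 62G30, 62J05; secondary 60F05.

*Key words and phrases.* Bahadur–Kiefer representation, kernel smoothing, regression quantile, increasing dimension, Kac–Rice formula, spectral gap.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where
$$Y=X^T\beta^*+\varepsilon,\qquad X=(1,\bar X)\in\mathbb R^p,\qquad P\{\varepsilon\le0\mid X\}=\tau .$$
The level $\tau\in(0,1)$ is fixed, while $p$ and the distribution of $(X,Y)$ may depend on $n$. For a kernel $K$ and $h>0$ put
$$\psi_h(x)=\int_{-\infty}^{x/h}K(y)\,dy-\tau,\qquad \psi_0(x)=I\{x\ge0\}-\tau .$$
Let $\ell_h(x)=\int_0^x\psi_h$, and let $\tilde\beta_n$ minimize $\sum_i\ell_h(X_i^T\beta-Y_i)$. For $h=0$ this is the regression quantile of Koenker and Bassett (1978). For $h>0$ it is the smoothed version studied by Fernandes, Guerre and Horta (2021).

Write $f(\cdot|X)$ for the conditional density of $\varepsilon$, and set $f_X=f(0|X)$, $f'_X=f'(0|X)$ and $J=Ef_XXX^T$. The distance between the estimator and its linear term in the direction $a$ is
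$$\tilde\Delta_n(a)=a^T\Big\{n^{1/2}J(\tilde\beta_n-\beta^*)+n^{-1/2}\sum_{1\le i\le n}X_i\psi_h(-\varepsilon_i)\Big\}.\tag{1.1}$$

When $p=1$, (1.1) is the difference between the smoothed empirical and quantile processes at level $\tau$. Refining Bahadur (1966), Kiefer (1967) found its limit law for $h=0$, at the rate $n^{-1/4}$. Csörgő and Horváth (1995) showed that Kiefer's law survives slight smoothing, that a different law with rate $(nh)^{-1/2}$ appears when $n^{1/2}h\to\infty$, and that for still larger $h$ the bias determines the limit. For unsmoothed regression with fixed $p$, see Arcones (1996).

When $p$ grows, the size of (1.1) decides whether the usual normal approximation holds at all. Welsh (1989) and He and Shao (2000) need $p^3/n\to0$, up to logarithms, for $h=0$. He, Pan, Tan and Zhou (2023) reach $p^{8/3}/n\to0$ by smoothing. For smooth losses and balanced designs, Portnoy (1985) and Mammen (1989) reach $p^{3/2}/n\to0$, again up to logarithms. The results for $p$ proportional to $n$ of El Karoui, Bean, Bickel, Lim and Yu (2013), Donoho and Montanari (2016) and Bai, Mei, Wang and Xiong (2021) concern Gaussian covariates independent of the errors. Lei, Bickel and El Karoui (2018) allow other designs, but require a smooth, strongly convex loss.

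There is an evident obstacle at $p=n^{1/2}$. The unsmoothed fit passes through $p$ observations, and each of them contributes a term of order $n^{-1/2}$ to (1.1). To go further one has to understand their joint distribution.

In this paper we obtain the limit law of (1.1) for $p\to\infty$, $p\le n/(\log n)^{32}$ and $0\le h=o((p/n)^{1/4})$, for a class of continuous designs and smooth, possibly heteroscedastic, error densities. We show that, given the estimator, the observations close to the fit behave as a weakly interacting particle system. This system has a spectral gap, uniformly in $h$, and we deduce that the estimator is close in distribution to a strongly log-concave vector.

Section 2 contains the results on $\tilde\Delta_n(a)$, and Section 3 those on $\tilde\beta_n$. They are proved in Sections 4 and 5.

## 2. Asymptotics for $\tilde\Delta_n(a)$

By equivariance we take $EXX^T=I$. We use the following conditions, in which $A\ge1$ and $K$ do not depend on $n$.

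C.1. $K$ is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere.

C.2. On $[-1/A,1/A]$ the density $f(\cdot|X)$ exists and is twice continuously differentiable, with $1/A\le f\le A$ and $|f'|,|f''|\le A$.

C.3. For each unit vector $e$, the variable $e^T\bar X$ has a density bounded by $A$, and $E\exp(|e^T\bar X|/A)\le2$.

C.4. $\bar X$ has a density, the total variation distance between $\bar X$ and $\bar X+y$ is at most $n^A|y|$, and $\operatorname{var}\phi(\bar X)\le A(\log p)E|\nabla\phi(\bar X)|^2$ for all smooth $\phi$.

C.5. $p\to\infty$, $p\le n/(\log n)^{32}$, $h=h(n)\ge0$ and $nh^4/p\to0$.

Conditions C.3 and C.4 hold, with a universal $A$, for every isotropic log-concave $\bar X$; for C.4 see Klartag (2007, 2023). No regularity of $f(y|X)$ in $X$ is required. The exponent 32 has not been optimized.

Let $a=a(n)$ be nonrandom unit vectors, and let $G\sim N(0,\tau(1-\tau)J^{-2}/n)$ be independent of $X$. Define
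$$\Gamma_h(x)=\int_{-\infty}^\infty\{\psi_h(x+y)-\psi_h(y)\}^2dy,\qquad s_n^2=E\big[(a^TX)^2f_X\Gamma_h(X^TG)\big].$$

**Theorem 2.1.** *Suppose that C.1–C.5 hold. Then*
$$s_n^2\asymp\min\{(p/n)^{1/2},\,p/(nh)\},\tag{2.1}$$
*and there are nonrandom numbers $b_n(a)$ such that*
$$\frac{\tilde\Delta_n(a)-b_n(a)}{s_n}\to_{\mathscr D}N(0,1).\tag{2.2}$$

The critical bandwidth is thus $(p/n)^{1/2}$. If $nh^2/p\to0$, then
$$s_n^2\sim\Big(\frac{2\tau(1-\tau)}{\pi n}\Big)^{1/2}E\big[(a^TX)^2f_X|J^{-1}X|\big],$$
and (2.2) is the form that Kiefer's law takes in high dimension. If $nh^2/p\to\infty$, then
$$s_n^2\sim\frac{\tau(1-\tau)}{nh}\,E\big[(a^TX)^2f_X|J^{-1}X|^2\big]\int K^2,$$
which corresponds to Theorem 2.2 of Csörgő and Horváth (1995). The transition between these cases is covered as well.

Next we describe the centering. Put
$$\kappa_n(a)=\Big(\frac12-\tau\Big)E\big[a^TX\,f_X\,X^TJ^{-1}X\big]-\frac{\tau(1-\tau)}2E\big[a^TX\,f_X'\,X^TJ^{-2}X\big].$$

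**Theorem 2.2.** *Suppose that C.1–C.5 hold. Then in (2.2) we can take*
$$b_n(a)=n^{-1/2}\{\kappa_n(a)+o(p)\}.\tag{2.3}$$

Note that $\kappa_n(a)=O(p)$ and that it does not involve $h$. If $\varepsilon$ is independent of $X$ and $a=(1,0,\dots,0)$, then
$$\kappa_n(a)=p\Big\{\frac12-\tau-\frac{\tau(1-\tau)f'(0)}{2f^2(0)}\Big\}.$$
Hence the centering cannot in general be omitted. This value agrees with the under-coverage found for Gaussian designs by Bai, Mei, Wang and Xiong (2021). For the bias with fixed $p$, see Franguridi, Gafarov and Wüthrich (2020).

## 3. Asymptotics for $\tilde\beta_n$

Since $s_n\to0$, the only first-order effect of the dimension on a contrast is a nonrandom shift.

**Theorem 3.1.** *Suppose that C.1–C.5 hold, and let $l=l(n)$ be nonrandom unit vectors. There are nonrandom numbers*
$$\gamma_n=n^{-1}\kappa_n(J^{-1}l)-l^TJ^{-1}EX\psi_h(-\varepsilon)+o(p/n)=O(p/n+h^2)$$
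*such that*
$$\frac{n^{1/2}\{l^T(\tilde\beta_n-\beta^*)-\gamma_n\}}{\{\tau(1-\tau)\,l^TJ^{-2}l\}^{1/2}}\to_{\mathscr D}N(0,1).\tag{3.1}$$
*Moreover, (3.1) holds with $0$ in place of $\gamma_n$ in each of the following cases:*

(i) *$\tau=1/2$, and $\varepsilon$ is symmetric given $X$;*

(ii) *$(\bar X,\varepsilon)$ and $(-\bar X,\varepsilon)$ have the same distribution, and $l_1=0$.*

For instance, under C.2–C.5, contrasts of least absolute deviation regression with symmetric heteroscedastic errors have their textbook limit without smoothing or correction. Outside the symmetric cases we determine $\gamma_n$ only up to $o(p/n)$, an error that need not be negligible in (3.1) when $p^2/n\to\infty$.

Our last theorem is a dimension-free bound for nonlinear functionals.

**Theorem 3.2.** *Suppose that C.1–C.5 hold, and let $\phi_n:\mathbb R^p\to\mathbb R$ be nonrandom functions with Lipschitz constant 1. Then $\phi_n(\tilde\beta_n)=m_n+O_P(n^{-1/2})$ for some nonrandom $m_n$.*

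## 4. Proofs of Theorems 2.1 and 2.2

We take $\beta^*=0$ and write $\mu$ for the law of $X$. The letters $e,e'$ denote unit vectors, and $c,C$ positive constants. All statements are for large $n$. Put
$$\delta=(p/n)^{1/2},\quad r=\delta\log n,\quad\rho=(h+\delta)(\log n)^3,\quad\mathcal B=\{|\beta|<r\},\quad V=ns_n^2 .$$

If $\xi,\xi'$ are independent with density $K$, then $\Gamma_h(x)=E|x+h(\xi-\xi')|-E|h(\xi-\xi')|$. Thus $\Gamma_h$ is even and convex, and $|\Gamma_h'(x)|\asymp\min(1,|x|/h)$. By C.4, $|X|^2/p\to_P1$, and by C.2, $A^{-1}I\le J\le AI$. These facts give (2.1). Consequently
$$V\asymp\frac p{h+\delta}\ge cn^{1/4},\qquad h^2=o(\delta),\qquad\rho(\log n)^2\to0,\qquad p(\log n)^8=o(V).\tag{4.1}$$

Call a random vector $Z$ *regular* if $E\exp(c|e^TZ|)\le C$ for all $e$. We write $\xi=O^*(x)$ if, for each $k$, $E|\xi/x|^k$ is bounded for large $n$, uniformly in all nonrandom parameters. For independent regular $Z,Z'$,
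$$e^TZ=O^*(1),\qquad e^{Cr|e^TZ|}=O^*(1),\qquad|Z|=O^*(p^{1/2}),\qquad Z^TZ'=O^*(p^{1/2}).$$
Such bounds can be multiplied, and $\xi=O^*(x)$ implies $|E\xi Z|\le Cx$.

The minimizer $\tilde\beta_n$ is almost surely unique. Indeed, suppose that the minimizers contain a segment with direction $e$. Every summand of the objective is affine on it. So at an interior point, each $i$ with $X_i^Te\ne0$ has its residual outside $[-h,h]$. The other indices form a set $I$ of at most $p-1$ elements. Optimality then places $\sum_{i\notin I}u_iX_i$ in the span of $\{X_i:i\in I\}$, for some $u_i\in\{-\tau,1-\tau\}$. For each choice of $I$ and the $u_i$ this has probability zero: the sum has a density on a hyperplane $\{v_1=\text{const}\}$, which the span does not contain.

By uniqueness and convexity, $\tilde\beta_n$ and $\tilde\Delta_n(a)$ are almost surely continuous at $h=0$ for fixed $n$. We can therefore replace $h=0$ by a sufficiently small positive sequence. *From now on $h>0$.* No estimate below needs a lower bound on $h$.

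We next separate the observations that are near the regression plane from the others, in the spirit of Portnoy and Koenker (1997). Write $\varepsilon_i=F^{-1}(U_i|X_i)$, where $F$ is the conditional distribution function and $U_i$ is uniform and independent of $X_i$. Fix a $C^\infty$ function $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, is positive exactly on a bounded interval, and satisfies $\int_{-\infty}^0\chi_0=\tau\int\chi_0$. By independent randomization, declare observation $i$ *near* with probability $\chi_0((U_i-\tau)/\rho)$, and *far* otherwise.

The near points $z=(X,\varepsilon)$ form a configuration $\omega$ with intensity
$$\nu(dz)=n\tilde f(\varepsilon|X)\,d\varepsilon\,\mu(dX),\qquad\tilde f(y|X)=\chi_0\Big(\frac{F(y|X)-\tau}\rho\Big)f(y|X).$$
The $X$-marginal of $\nu$ is $N\mu$, where $N=n\rho\int\chi_0\ge p$. A far observation has $|\varepsilon|\ge\rho/A$. Its covariate has law $\mu$ and is independent of the sign of its error, which is negative with probability $\tau$.

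We have $\tilde f\le A$ everywhere and $\tilde f=f$ on $[-\rho/A,\rho/A]$. The functions $\tilde f'$, $\tilde f''$ and $\tilde f'^2/\tilde f$ are bounded by $C\rho^{-2}$, and the derivatives vanish where $\tilde f$ does. For $\beta\in\mathcal B$, the event $|X^T\beta|>c\rho$ has probability at most $Ce^{-c\rho/|\beta|}$, and $\rho/r\ge(\log n)^2$. Hence, at the point $X^T\beta-y$ with $|y|\le h$,
$$\tilde f=f_X+f'_X(X^T\beta-y)+O^*(|\beta|^2+h^2),\qquad\tilde f',\ \tilde f'',\ \tilde f'^2/\tilde f=O^*(1).\tag{4.2}$$

Define
$$Z_\beta(z)=X\psi_h(X^T\beta-\varepsilon),\qquad d_\beta=a^T(Z_\beta-Z_0),\qquad T(\beta,\omega)=na^TJ\beta-\sum_{z\in\omega}d_\beta(z).$$
For $\beta\in\mathcal B$,
$$\int|d_\beta|\,d\varepsilon=O^*(|\beta|),\qquad\int d_\beta^2\,d\varepsilon=(a^TX)^2\Gamma_h(X^T\beta)=O^*\big(s_n^2(\log n)^2\big).\tag{4.3}$$

We also need a normal density with modified tails. Put $\sigma^2=\tau(1-\tau)(n-N)$ and $M=4Anr$. Fix $\varphi\in C^2[0,\infty)$ with $\varphi(x)=x^2/2$ on $[0,1]$, $0\le\varphi''\le1$, and $\varphi''=0$ on $[2,\infty)$. Let
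$$\Phi(w)=\sigma^{-2}M^2\varphi(|w|/M),\qquad q=(2\pi\sigma^2)^{-p/2}e^{-\Phi}.$$
Then $0\le\nabla^2\Phi\le\sigma^{-2}I$ and $|\nabla\Phi|\le Cr$. Since $M^2/\sigma^2\asymp p(\log n)^2$ and $\Phi(w)\ge M|w|/(2\sigma^2)$ for $|w|\ge M$, we have $\int_{|w|>M-1}q\to0$ and $\int q\to1$.

Let $\mathcal P_\nu$ be the law of the Poisson process with intensity $\nu$.

**Lemma 4.1.** *There are a random vector $v$ and a function $\chi\ge0$ of period 1, with $\int_0^1\chi=1$, having the following properties.*

(i) *With probability tending to 1, the equation*
$$\sum_{z\in\omega}Z_\beta(z)=v\tag{4.4}$$
*has a solution $\beta^\circ\in\mathcal B$ with $|\beta^\circ-\tilde\beta_n|\le n^{-2}$ and $n^{1/2}\tilde\Delta_n(a)=T(\beta^\circ,\omega)+O(1)$.*

(ii) *The law of $(\omega,v)$ is within $o(1)$ in total variation of $\mathcal P_\nu(d\omega)\,q(v)\chi(v_1+\tau|\omega|)\,dv$.*

**Proof.** We use the following consequence of Courtade, Fathi and Pananjady (2019) and of the HSI inequality of Ledoux, Nourdin and Peccati (2015). Suppose that a centered isotropic law on $\mathbb R^d$ has Poincaré constant $C_P$ and Fisher information $\mathcal I$ relative to $N(0,I)$. Then the normalized sum of $k$ independent copies has relative entropy at most $(dC_P/2k)\log(1+k\mathcal I)$ with respect to $N(0,I)$.

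Add to $\bar X$ an independent $N(0,n^{-2A-6}I)$ vector. By C.4 this changes its law by at most $n^{-2}$ in total variation. After standardization, $\mathcal I\le n^C$ and $C_P\le A\log p$. Pinsker's inequality gives, uniformly in $cn\le k\le n$,
$$d_{TV}\big(\bar X_1+\dots+\bar X_k,\ N(0,kI)\big)\le C\delta\log n\to0.\tag{4.5}$$

Let $L(\beta)=\sum_{i\le n}\{\ell_h(X_i^T\beta-\varepsilon_i)-\ell_h(-\varepsilon_i)\}$. On $|\beta|=r/2$ we have $EL(\beta)\ge cnr^2-Cnh^2r$. Symmetrization and contraction give $E\sup_{\mathcal B}|L-EL|\le Cr(np)^{1/2}=o(nr^2)$. By convexity, $P\{|\tilde\beta_n|<r/2\}\to1$.

Let $U$ be an independent uniform variable. By uniqueness we can choose $\eta=\eta(n)\in(0,1)$ so small that, with probability tending to 1, all minimizers of $L(\beta)-\eta U\beta_1$ on $\bar{\mathcal B}$ are within $n^{-2}$ of $\tilde\beta_n$. With $e_1=(1,0,\dots,0)$, put
$$v=\eta Ue_1-\sum_{i\text{ far}}\psi_0(-\varepsilon_i)X_i .$$
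Let $\beta^\circ=\beta^\circ(\omega,v)$ be a measurable minimizer on $\bar{\mathcal B}$ of $\sum_\omega\ell_h(X^T\beta-\varepsilon)-v^T\beta$. We claim that
$$P\Big\{\max_{i\text{ far}}|X_i^T\beta^\circ|>\rho/(2A)\Big\}\to0.\tag{4.6}$$

Condition on $\omega$, $U$, the far indices and their signs. By (4.5), the contribution of the far indices $i>n/2$ to $(v_2,\dots,v_p)$ can be replaced by a normal vector with covariance at least $cnI$. This costs $o(1)$ in total variation, jointly with all the $X_i$, $i\le n/2$.

For a far index $i\le n/2$, removing the term containing $\bar X_i$ from $v$ now amounts to a normal shift. On $\{|X_i|^2\le n\}$ its likelihood ratio has bounded second moment, and after the removal $\beta^\circ$ is independent of $X_i$. By the Cauchy–Schwarz inequality, the probability of $|X_i^T\beta^\circ|>\rho/(2A)$ is therefore at most
$$P\{|X|^2>n\}+C\sup_{|\beta|\le r}P\{|X^T\beta|>\rho/(2A)\}^{1/2}\le n^{-2}.$$
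Summing over $i$, and then exchanging the two halves, proves (4.6).

Outside the event in (4.6), the function minimized by $\beta^\circ$ differs from $L(\beta)-\eta U\beta_1$ by a constant near $\beta^\circ$. So $\beta^\circ$ minimizes the latter on $\bar{\mathcal B}$ too. With probability tending to 1 it is then within $n^{-2}$ of $\tilde\beta_n$, is interior, and solves (4.4). Substitution in (1.1) proves (i).

For (ii), the binomial law of $|\omega|$ is within $N/n$ of the Poisson law, and $|\omega|=N+o_P(n^{1/2})$. Given $\omega$, the number $k$ of negative far errors is binomial $(n-|\omega|,\tau)$, and $v_1=\eta U+\tau(n-|\omega|)-k$.

Given also $k$, outside an event of vanishing probability, (4.5) approximates $(v_2,\dots,v_p)$ by a centered spherical normal vector with variance $\sigma^2\{1+O(n^{-1/2}\log n)\}$. This is within $C\delta\log n$ of $N(0,\sigma^2I)$ in total variation. The local limit theorem for $k$ now gives (ii) with the $N(0,\sigma^2I)$ density in place of $q$, where
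$$\chi(x)=\eta^{-1}I\{x-\tau n\in[0,\eta)+\mathbb Z\}.$$
Since $q$ changes by a bounded factor under unit shifts, passing to $q$ costs at most $C\int_{|w|>M-1}q$. □

Write $\Lambda(w,y)=q(w+y)/q(w)$ and $\theta=\nabla\Phi(w)=\lambda(w)w$. Here $0\le\lambda\le\sigma^{-2}$, and $\lambda=\sigma^{-2}$ for $|w|\le M$.

**Lemma 4.2.** *Let $(Z,u)$ and $(Z',u')$ be independent, with $Z,Z'$ regular and $|u|,|u'|\le1$. Put*
$$D=\Phi(w+uZ+u'Z')-\Phi(w+uZ)-\Phi(w+u'Z')+\Phi(w).$$
*Then, uniformly in $w\in\mathbb R^p$,*
$$\Lambda(w,uZ)\le e^{-u\theta^TZ},\quad\Lambda(w,uZ)=1-u\theta^TZ+O^*(r^2),\quad\partial_u\Lambda(w,uZ)=O^*(r),\tag{4.7}$$
$$D=\lambda(w)uu'Z^TZ'+O^*(1/n),\tag{4.8}$$
$$\Lambda(w+u'Z',uZ)=\Lambda(w,uZ)\{1-\lambda(w)uu'Z^TZ'\}+\mathcal E.\tag{4.9}$$
*Here $\mathcal E$, $\partial_u\mathcal E$ and $\partial_u\partial_{u'}\mathcal E$ are $O^*(1/n)$, and they are $O^*(r/n)$ if $|w|\le M/2$.*

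**Proof.** The bounds on $\nabla\Phi$ and $\nabla^2\Phi$ give (4.7), because $|Z|^2/\sigma^2=O^*(\delta^2)$.

Write $\hat w=w/|w|$, with $\hat 0=0$. The matrix $\nabla^2\Phi(w)$ is $\lambda(w)I$ plus a multiple of $\hat w\hat w^T$. The multiple is $O(1/n)$ and vanishes for $|w|\le M$. For $|y|\le|Z|+|Z'|$ we have $|\lambda(w+y)-\lambda(w)|\le C|y|/(nM)$. If also $|w+y|\ge M$, then
$$\frac{|(w+y)^TZ|}{|w+y|}\le\Big(1+\frac{|y|}M\Big)|\hat w^TZ|+\frac{|y||Z|}M,$$
and likewise for $Z'$. As $p\le M$, it follows that
$$\sup_{|y|\le|Z|+|Z'|}\big|Z^T\nabla^2\Phi(w+y)Z'-\lambda(w)Z^TZ'\big|=O^*(1/n).$$
For $|w|\le M/2$ this supremum vanishes unless $|Z|+|Z'|>M/2$, so it is $O^*(r/n)$. Integration gives (4.8), with the same error bounds after applying $\partial_u$, $\partial_{u'}$ or both. In particular, $D$ and these derivatives are $O^*(p^{1/2}/n)$.

The left side of (4.9) equals $\Lambda(w,uZ)e^{-D}$, and it is $O^*(1)$ by (4.7), applied conditionally on $(Z',u')$. The function $e^{-D}-1+D$ and the same derivatives of it are bounded by $\max(1,e^{-D})\,O^*(p/n^2)$. Together with $\partial_u\log\Lambda(w,uZ)=O^*(r)$, this proves (4.9). □

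We now compute the law of the solution of (4.4). The formula is of Kac–Rice type. Its unsmoothed ancestor is the exact density of Koenker and Bassett (1978), which Portnoy (2012) used for fixed $p$.

For $-\tau<u<1-\tau$ let $y(u)=\psi_h^{-1}(u)\in(-h,h)$, and put
$$\pi_\beta(dX,du)=\tilde f(X^T\beta-y(u)\,|X)\,\mu(dX)\,du .$$
Since $\int y(u)\,du=0$, (4.2) gives, in operator norm,
$$J_\beta:=\int XX^Td\pi_\beta=J+O(r),\qquad\beta\in\mathcal B.\tag{4.10}$$

Consider $p$ *basic points* $(X_i,u_i)$ together with a configuration $\omega$, and set
$$\langle\phi\rangle=\frac{n^p}{p!}\int\phi\,\det(X_1,\dots,X_p)^2\prod_{i\le p}\pi_\beta(dX_i,du_i)\,\mathcal P_\nu(d\omega),$$
$$W=\sum_{i\le p}u_iX_i+\sum_{z\in\omega}Z_\beta(z),\qquad g(\beta)=\langle q(W)\rangle,\qquad E_\beta\phi=\frac{\langle\phi\,q(W)\rangle}{g(\beta)}.$$
Let $P_\beta$ be the law corresponding to $E_\beta$. Under $\mathbf P$, we draw $\beta$ with density proportional to $g$ on $\mathcal B$, and then draw the points from $P_\beta$. Put
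$$R=\sum_{z\in\omega}d_\beta(z),\quad R_0=\sum_{i\le p}a^TX_i\{u_i-\psi_h(y(u_i)-X_i^T\beta)\},\quad T=na^TJ\beta-R-R_0 .$$

**Lemma 4.3.** *Under $\mathbf P$, the laws of $\beta$ and $W$ are within $o(1)$ in total variation of the law of $\beta^\circ$ and of $N(0,\sigma^2I)$, respectively. For every bounded Lipschitz $\phi$ and all constants $c_n$,*
$$E\phi\big(V^{-1/2}(n^{1/2}\tilde\Delta_n(a)-c_n)\big)-\mathbf E\phi\big(V^{-1/2}(T-c_n)\big)\to0 .$$

**Proof.** The left side of (4.4) is the gradient of a convex $C^2$ function. Hence for almost every $v$ there is at most one solution. By the Cauchy–Binet formula, the Jacobian is the sum over the $p$-point subsets of $\omega$ of
$$\det(X_1,\dots,X_p)^2\prod_{i\le p}\psi_h'(X_i^T\beta-\varepsilon_i).$$
Apply the area formula, extract the subset by Mecke's formula [Last and Penrose (2017), Chapter 4], and substitute $u_i=\psi_h(X_i^T\beta-\varepsilon_i)$.

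This yields the following identity. Restrict $\mathcal P_\nu(d\omega)q(v)\,dv$ to the set where (4.4) has a solution $\beta\in\mathcal B$. Then $(\beta,v,T(\beta,\omega))$ has the same image measure as $(\beta,W,T)$ has under $g(\beta)\,d\beta\,P_\beta$ on $\mathcal B$. In particular $\int_{\mathcal B}g\le1+o(1)$, and the image measure of $W$ has density at most $q$. The identity remains true if we insert the factor $\chi$ of Lemma 4.1, which becomes $\chi(W_1+\tau(|\omega|+p))$. It remains to remove this factor.

Let $\Psi$ be $\phi(V^{-1/2}(T-c_n))$, or any function of $\beta$ bounded by 1. Fix everything except $(X_1,u_1)$, and put $w=W-u_1X_1$. The squared determinant is then a constant times $(e'^TX_1)^2$.

The first coordinate of $X_1$ is 1, and $u_1$ ranges over an interval of length 1. So $\chi$ integrates to 1 in $u_1$. Deleting it therefore changes the $u_1$-integral by at most the oscillation in $u_1$ of
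$$\Psi\,\tilde f(X_1^T\beta-y(u_1)|X_1)\,q(w+u_1X_1).$$
By (4.2) and (4.7), this oscillation is $q(w)O^*(V^{-1/2}+h+r)$. On the other hand, (4.7) and (4.10) give
$$\int(e'^TX)^2\Lambda(w,uX)\,d\pi_\beta\asymp1\quad\text{uniformly in }w\text{ and }e'.\tag{4.11}$$
Thus deleting $\chi$ costs $o(1)\int_{\mathcal B}g=o(1)$. With $\Psi=1$, Lemma 4.1 shows that $\int_{\mathcal B}g\to1$, and all the assertions follow. □

The next lemma is the main step. Split $\omega$ at random into $m=\lceil N\rceil$ *groups*. Under $\mathcal P_\nu$ these are independent Poisson processes with intensity $\nu/m$. The $p$ basic points and the $m$ groups will be called *particles*.

The *vector* of a particle is its contribution to $W$. Its *reference law* is $\mu(dX)\,du$ for a basic point and $\mathcal P_{\nu/m}$ for a group. Under the reference law the vector is regular. Given all the other particles, (4.7) and (4.11) bound the $P_\beta$-density of a particle with vector $Z$, relative to its reference law, by
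$$C(e'^TX)^2\tilde f\,e^{-\theta^TZ}\quad\text{or}\quad Ce^{-\theta^TZ},\tag{4.12}$$
respectively. Here $e'$ and $\theta$ depend only on the other particles, and $|\theta|\le Cr$. Both bounds are $O^*(1)$.

**Lemma 4.4.** *Let $\beta\in\mathcal B$. Suppose that $\phi$ is square integrable and symmetric in the basic points, and that $\phi_i$ does not depend on particle $i$. Then*
$$\operatorname{var}_\beta\phi\le2\sum_{i\le p+m}E_\beta(\phi-\phi_i)^2 .$$
*This and (4.12) remain true if $q$ is replaced by $q^s$, $0\le s\le1$.*

**Proof.** We pass from pairs of particles to the whole system, as in Knabe (1988) and Oppenheim (2018). The useful signature of the squared determinant is familiar from Anari, Liu, Oveis Gharan and Vinzant (2019).

Let $\Pi_i\phi=\phi-E_\beta(\phi\mid\text{all particles except }i)$. We show that
$$(\Pi_i+\Pi_j)^2\ge(1-C/n)(\Pi_i+\Pi_j),\qquad i\ne j,\tag{4.13}$$
as quadratic forms on functions symmetric in the basic points.

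Fix all particles except $i$ and $j$, and let $w$ be the sum of the fixed vectors. Let $Z,Z'$ be the vectors of $i,j$, and define $D$ as in Lemma 4.2 with $u=u'=1$. The conditional law of the pair is proportional to $ke^{-D}\,\gamma\otimes\gamma'$, where $k$, $\gamma$ and $\gamma'$ are as follows.

- For a group, $\gamma=\Lambda(w,Z)\mathcal P_{\nu/m}$.
- For a basic point paired with a group, $\gamma=(e'^TX)^2\Lambda(w,Z)\pi_\beta$.
- For two basic points, $\gamma=\gamma'=|PX|^2\Lambda(w,Z)\pi_\beta$, where $P$ projects onto the plane orthogonal to the other $p-2$ basic covariates.

In the last case $k=1-(t^Tt')^2$, with $t=PX/|PX|$ and $t'=PX'/|PX'|$. In the other cases $k=1$.

Since $e^{-D}\Lambda(w,Z')=\Lambda(w+Z,Z')$, (4.7) and (4.11) show that $\int ke^{-D}d\gamma'\asymp1$ for almost every value of the first particle. The same holds with the roles exchanged. So the normalizing constant is of order 1, and the marginals of the pair lie between constant multiples of $\gamma$ and of $\gamma'$.

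Next we show that the kernel $k(e^{-D}-1)$ has norm at most $C/n$ from $L^2(\gamma')$ to $L^2(\gamma)$. The kernel $Z^TZ'$ has bounded norm, because $\int(e^TZ)^2d\gamma\le C$ for all $e$, and likewise for $\gamma'$. So does $kZ^TZ'$, because $k$ is a sum of at most five products of bounded functions of one particle. Furthermore,
$$\Lambda(w,Z)\Lambda(w,Z')e^{-2D}=\Lambda(w+Z,Z')\Lambda(w+Z',Z)=O^*(1).$$
Hence (4.8) and $|e^{-D}-1+D|\le D^2\max(1,e^{-D})$ yield
$$\iint\{e^{-D}-1+\lambda(w)Z^TZ'\}^2\,d\gamma\,d\gamma'\le C(n^{-2}+p^2n^{-4})\le Cn^{-2}.$$
As $\lambda\le C/n$, the norm bound follows.

Let $\mathsf S$ be the operator of conditional expectation from functions of one member of the pair to functions of the other.

If $k=1$, then $\mathsf S$ is within $C/n$ of an operator of rank one. Its second singular value, which is its norm on centered functions, is thus at most $C/n$.

For two basic points, $\mathsf S$ is self-adjoint and $(t^Tt')^2$ is a positive semidefinite kernel. Therefore $(\phi,\mathsf S\phi)\le(C/n)\|\phi\|^2$ on the hyperplane $\int\phi\,d\gamma=0$. By the min–max principle, $\mathsf S\le C/n$ on centered functions.

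The operator $2-\Pi_i-\Pi_j$ is the sum of the two conditional expectations. Its nonzero spectrum is that of
$$\begin{pmatrix}I&\mathsf S\\\mathsf S^*&I\end{pmatrix}$$
in general, and that of $I+\mathsf S$ on symmetric functions of two basic points. In both cases it is at most $1+C/n$ on the centered functions under consideration. This proves (4.13).

Put $\mathcal H=\sum\Pi_i$ and sum (4.13) over all pairs. We obtain
$$\mathcal H^2+(p+m-2)\mathcal H\ge(1-C/n)(p+m-1)\mathcal H .$$
As $p+m=o(n)$, this gives $\mathcal H^2\ge\mathcal H/2$ on the symmetric functions, a subspace preserved by $\mathcal H$. The kernel of $\mathcal H$ consists of the constants, since $P_\beta$ is equivalent to a product measure. Thus
$$\operatorname{var}_\beta\phi\le2\sum_i\|\Pi_i\phi\|^2\le2\sum_iE_\beta(\phi-\phi_i)^2 .$$
Replacing $\Phi$ by $s\Phi$ multiplies $\theta$, $\lambda$ and $D$ by $s$ and preserves every bound used. □

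We record some consequences, uniform in $\beta\in\mathcal B$. By (4.12),
$$\phi(w+Z)-\phi(w)=O^*(x)\text{ for regular }Z\quad\Longrightarrow\quad\operatorname{var}_\beta\phi(W)\le CNx^2.\tag{4.14}$$
Suppose that $\phi(w)=E[\xi\,\partial_u^j\Lambda(w,uX)]$ with $j=0$ or $1$, where $X\sim\mu$, $|u|\le1$ and $\xi=O^*(1)$ do not depend on $w$. By (4.9),
$$\phi(w+Z)-\phi(w)=-\lambda(w)Z^TE\big[\xi X\,\partial_u^j\{u\Lambda(w,uX)\}\big]+O^*(1/n)=O^*(1/n),$$
so that
$$\operatorname{var}_\beta\phi(W)\le CN/n^2.\tag{4.15}$$

By (4.12), the conditional law of a group is at most a constant times that of a Poisson process with intensity $e^{-\theta^TZ_\beta}\nu/m$, whose total mass is bounded. So (4.3) and Lemma 4.4 give
$$\operatorname{var}_\beta R\le CV(\log n)^2.\tag{4.16}$$
Finally, Mecke's formula takes the form
$$E_\beta\sum_{z\in\omega}\phi(z,\omega)=E_\beta\int\phi(z,\omega\cup\{z\})\,\Lambda(W,Z_\beta(z))\,\nu(dz).\tag{4.17}$$

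Now we differentiate with respect to $\beta$ in a direction $e$. For fixed $n$ and $h>0$ this may be done under the integral sign. Put
$$\mathcal L\phi(w)=n\int(e^TX)\,\partial_u\{\phi(w+uX)\}\,\pi_\beta(dX,du),$$
$$S_1=\frac{\mathcal Lq(W)}{q(W)},\qquad S_2=\sum_{i\le p}e^TX_i\,\frac{\tilde f'}{\tilde f}\big(X_i^T\beta-y(u_i)\,|X_i\big),\qquad S=S_1+S_2 .$$
Differentiating $\pi_\beta$ produces $S_2$. Differentiating the terms $Z_\beta(z)$ and using Mecke's formula produces $\mathcal L$. Thus
$$\partial_e\langle\phi(W)\rangle=\langle\mathcal L\phi(W)+S_2\phi(W)\rangle.\tag{4.18}$$

**Lemma 4.5.** *Uniformly in $\beta\in\mathcal B$ and $e$,*
$$E_\beta|W-nJ\beta|^2=o(n^2\delta^2),\qquad\operatorname{var}_\beta S\le CN,\qquad\partial_e^2\log g(\beta)\le-cn .$$

**Proof.** By (4.14), $E_\beta|W-E_\beta W|^2\le CNp=o(n^2\delta^2)$. By (4.7), (4.12) and (4.17),
$$E_\beta W=\int Z_\beta\,d\nu+O(Nr+p).$$
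The integral has derivative $nJ_\beta$. Its value at $0$ is $O(nh^2)$, by the choice of $\chi_0$ and the symmetry of $K$. Therefore $|E_\beta W-nJ\beta|\le C(nh^2+nr^2+Nr+p)=o(n\delta)$, which proves the first assertion. In particular $P_\beta\{|W|>M/2\}\to0$.

By (4.15), $\operatorname{var}_\beta S_1\le CN$. By (4.2), (4.12) and Lemma 4.4, $\operatorname{var}_\beta S_2\le Cp$. This proves the second assertion.

Applying (4.18) twice, we obtain
$$\partial_e^2\log g=\operatorname{var}_\beta S+E_\beta\,\partial_eS_2+E_\beta\frac{(\partial_e\mathcal L)q}q+E_\beta\Big\{\frac{\mathcal L^2q}q-\Big(\frac{\mathcal Lq}q\Big)^2\Big\}.$$
The first term is $O(N)$. By (4.2), (4.7) and (4.12), the next two are $O(p)$ and $O(nr)$. All three are $o(n)$.

For the last term, multiply (4.9) by $\Lambda(w,u'Z')$ and apply $\partial_u\partial_{u'}$. This shows that the expression in braces equals
$$-n^2\lambda(W)\Big|\int(e^TX)X\,\partial_u\{u\Lambda(W,uX)\}\,d\pi_\beta\Big|^2+O\big(nr+nI\{|W|>M/2\}\big).$$
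The integral is $Je+O(r)$. Hence $\partial_e^2\log g=-n^2\sigma^{-2}|Je|^2+o(n)$. □

By the inequality of Brascamp and Lieb (1976), a density proportional to $e^{-H}$ on a convex set, with $\nabla^2H\ge\alpha I$, has Poincaré constant at most $1/\alpha$. So under $\mathbf P$,
$$\operatorname{var}\phi(\beta)\le Cn^{-1}\sup_{\mathcal B}|\nabla\phi|^2.\tag{4.19}$$
By Lemmas 4.3 and 4.5 we can couple $\beta$ with $G$ so that
$$|\beta-G|=o_P(\delta).\tag{4.20}$$
Write $\bar\beta=(\beta_2,\dots,\beta_p)$. Since $p\to\infty$, there is a constant $c_0>0$ such that $c_0\delta\le|\bar\beta|\le|\beta|\le C\delta$ with probability tending to 1. The same is true of $G$.

**Proof of Theorem 2.1.** We first find the conditional limit law of $R$. Let
$$V_0(\beta)=n\int(a^TX)^2f_X\Gamma_h(X^T\beta)\,d\mu .$$
On the support of $d_\beta$ we have $\tilde f=f_X+O^*(h+r)$. So (4.3) gives $\int d_\beta^2\,d\nu=V_0(\beta)+o(V)$. Also $|\nabla V_0(\beta)|\le Cn\min(1,|\beta|/h)$. The Gaussian Poincaré inequality gives $\operatorname{var}V_0(G)\le CV^2/p$, and $EV_0(G)=V$. With (4.20) we conclude that
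$$V^{-1}\int d_\beta^2\,d\nu\to_P1.\tag{4.21}$$

Put $R^*=\int d_\beta\Lambda(W,Z_\beta)\,d\nu$. By (4.17), $E_\beta R^*=E_\beta R$. By (4.3), $R^*/(nr)$ has the form considered in (4.15): given $X$, draw $\varepsilon$ with density proportional to $|d_\beta|\tilde f$ and let $u=\psi_h(X^T\beta-\varepsilon)$. Hence $\operatorname{var}_\beta R^*\le CNr^2=o(V)$.

Let $\zeta=V^{-1/2}(R-E_\beta R)$, and let $\phi,\phi',\phi''$ be bounded. By (4.17),
$$E_\beta(R-R^*)\phi(\zeta)=E_\beta\int d_\beta\,\Lambda(W,Z_\beta)\{\phi(\zeta+V^{-1/2}d_\beta)-\phi(\zeta)\}\,d\nu .$$
We use Taylor's formula, (4.3), (4.7) and $|d_\beta|\le|a^TX|$. Since $(r+V^{-1/2})(\log n)^2\to0$, we get, uniformly in $\beta\in\mathcal B$,
$$E_\beta\zeta\phi(\zeta)=\Big(V^{-1}\int d_\beta^2\,d\nu\Big)E_\beta\phi'(\zeta)+o(1).$$
By (4.21) and Stein's characterization of the normal law, under $\mathbf P$,
$$V^{-1/2}(R-E_\beta R)\to_{\mathscr D}N(0,1).\tag{4.22}$$

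Next we consider $E_\beta R$. We differentiate as in (4.18), noting that $R$ depends on $\beta$ and changes when a point is added to $\omega$. This gives
$$\partial_eE_\beta R=\operatorname{cov}_\beta(R,S)+nE_\beta\int(e^TX)\{a^TX\,\Lambda(W,uX)+d_\beta\,\partial_u\Lambda(W,uX)\}\,d\pi_\beta,$$
where $d_\beta$ is evaluated at $(X,X^T\beta-y(u))$. The last term is $na^TJe+O(nr)$ by (4.7) and (4.10). The covariance is $O((NV)^{1/2}\log n)$ by (4.16) and Lemma 4.5. Now (4.19) and (4.1) yield
$$\operatorname{var}\{na^TJ\beta-E_\beta R\}\le C(\rho V+p)(\log n)^2=o(V).\tag{4.23}$$

It remains to treat the basic points. Let $h_1=\max(h,n^{-3})$. Define $R_1$ like $R_0$, with $\psi_{h_1}$ in place of $\psi_h$ but with the same $y(u)$.

The two sums can differ only if $|X_i^T\beta|\le2n^{-3}$ for some $i\le p$. If $|\bar\beta|\ge c_0\delta$, then C.3, (4.12) and the Cauchy–Schwarz inequality bound the $P_\beta$-probability of this event by $Cp(n^{-3}/\delta)^{1/2}\to0$. So $\mathbf P\{R_0\ne R_1\}\to0$. By Lemma 4.4, $\operatorname{var}_\beta R_1\le Cp=o(V)$.

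Furthermore,
$$\partial_eE_\beta R_1=\operatorname{cov}_\beta(R_1,S)+pE_\beta\big[(a^TX_1)(e^TX_1)\psi_{h_1}'(y(u_1)-X_1^T\beta)\big].$$
The covariance is $O((pN)^{1/2})$. In the last term we use (4.12). The region where one of $|a^TX|$, $|e^TX|$, $|e'^TX|$, $|\theta^TX|/r$ exceeds a large multiple of $\log n$ contributes $O(1)$, because $\psi'_{h_1}\le Cn^3$. On the remaining region we use
$$\int\psi_{h_1}'(y-X^T\beta)\,d\mu\le A/|\bar\beta|,$$
which follows from C.3. Consequently $|\nabla E_\beta R_1|\le Cp(\log n)^4/\delta$ whenever $|\bar\beta|\ge c_0\delta/2$.

Since $|E_\beta R_1|\le Cp$, the same gradient bound holds on all of $\mathcal B$ for the function
$$E_\beta R_1\cdot\min\big\{1,(2|\bar\beta|/(c_0\delta)-1)_+\big\}.$$
This function equals $E_\beta R_1$ with probability tending to 1. By (4.19) its variance is at most $Cp(\log n)^8=o(V)$.

Let $c_n$ be a median under $\mathbf P$ of
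$$H(\beta)=na^TJ\beta-E_\beta R-E_\beta R_1 .$$
We have shown that $T=c_n-(R-E_\beta R)+o_P(V^{1/2})$. Now (4.22) and Lemma 4.3 give (2.2), with $b_n(a)=n^{-1/2}c_n$. □

**Proof of Theorem 2.2.** It is enough to show that $H(\beta)=\kappa_n(a)+o_P(p)$. We may assume $|\beta|\le C\delta$, and we write $x=X^T\beta$.

By Lemma 4.5, $E_\beta\nabla\Phi(W)=J\beta/(\tau(1-\tau))+o(\delta)$. Since $nr^3=o(p)$, (4.3), (4.7) and (4.17) give
$$E_\beta R=\int d_\beta\,d\nu-\frac{\beta^TJ}{\tau(1-\tau)}\int d_\beta Z_\beta\,d\nu+o(p).$$
By (4.2) and $h^2=o(\delta)$,
$$\int d_\beta\,d\nu=n\int_0^1a^TJ_{s\beta}\beta\,ds=na^TJ\beta+\frac n2\int a^TX\,f'_X\,x^2\,d\mu+o(p).$$
In $\int d_\beta Z_\beta\,d\nu$ we can replace $\tilde f$ by $f_X$, with error $o(n\delta)$. Also
$$\int\{\psi_h(x-\varepsilon)-\psi_h(-\varepsilon)\}\psi_h(x-\varepsilon)\,d\varepsilon=\tfrac12\Gamma_h(x)+(\tfrac12-\tau)x .$$
Thus $na^TJ\beta-E_\beta R=H_0(\beta)+o(p)$, where
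$$H_0(\beta)=n\int a^TX\Big[\frac{f_X\,X^TJ\beta}{\tau(1-\tau)}\big\{\tfrac12\Gamma_h(x)+(\tfrac12-\tau)x\big\}-\tfrac12f_X'x^2\Big]d\mu .$$
We have $|\nabla H_0(\beta)|\le Cn|\beta|$. So $H_0(\beta)=H_0(G)+o_P(p)$ by (4.20), and $\operatorname{var}H_0(G)\le Cp$. The term containing $\Gamma_h$ is odd in $\beta$, and therefore $EH_0(G)=\kappa_n(a)$.

Finally we show that $E_\beta R_1=o_P(p)$. Replace $q$ by $q^s$. The derivative in $s$ of the mean of $R_1$ is minus its covariance with $\Phi(W)$. Since $\Phi(w+Z)-\Phi(w)=O^*(r)$, Lemma 4.4 bounds this covariance by $C(pN)^{1/2}r=o(p)$.

At $s=0$, integrating out the other columns of the determinant shows that each basic point has law $p^{-1}X^TJ_\beta^{-1}X\,\pi_\beta$. Hence $E_\beta R_1=H_1(\beta)+o(p)$, where
$$H_1(\beta)=\int a^TX\,f_X\,X^TJ^{-1}X\,j(X^T\beta)\,d\mu,\qquad j(x)=\int\{u-\psi_{h_1}(y(u)-x)\}\,du .$$
The function $j$ is odd and nondecreasing, and $|j|\le1/2$.

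Given $G$, with probability tending to 1, the density of $X^TG$ is at most $C/\delta$. By monotonicity and (4.20), for each fixed $\alpha>0$,
$$\int|j(X^T\beta)-j(X^TG)|\,d\mu\le\int\{j(X^TG+\alpha\delta)-j(X^TG-\alpha\delta)\}\,d\mu+o_P(1)\le C\alpha+o_P(1).$$
So $H_1(\beta)=H_1(G)+o_P(p)$.

Let $X'$ be an independent copy of $X$. Given $X$ and $X'$, the variables $j(X^TG)$ and $j(X'^TG)$ are centered. By the Hermite expansion, their covariance is bounded in absolute value by the absolute correlation of $X^TG$ and $X'^TG$, namely
$$\frac{|X^TJ^{-2}X'|}{|J^{-1}X|\,|J^{-1}X'|}=O_P(p^{-1/2}).$$
The weight of $j$ in $H_1$ is $O^*(p)$, and so $EH_1(G)^2=o(p^2)$. This proves (2.3). □

## 5. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Take $a=J^{-1}l/|J^{-1}l|$. By Theorem 2.1 and $s_n\to0$,
$$\frac{n^{1/2}l^T(\tilde\beta_n-\beta^*)}{|J^{-1}l|}=b_n(a)-n^{-1/2}\sum_{i\le n}a^TX_i\psi_h(-\varepsilon_i)+o_P(1).$$
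The summands have mean $O(h^2)$, variance $\tau(1-\tau)+O(h)$ and bounded third absolute moments. Lyapunov's theorem and Theorem 2.2 give (3.1).

In case (i), reflect the errors, and in case (ii), reflect the $\bar X_i$. Each reflection preserves the joint law of the covariates and errors, and changes the sign of $l^T(\tilde\beta_n-\beta^*)$. This variable is therefore symmetric, and (3.1) forces $n^{1/2}\gamma_n\to0$. □

**Proof of Theorem 3.2.** As in Section 4, we may assume $h>0$ and $\beta^*=0$. Take $m_n=\mathbf E\phi_n(\beta)$. By (4.19), $\phi_n(\beta)=m_n+O_P(n^{-1/2})$ under $\mathbf P$. Lemma 4.3 transfers this to $\beta^\circ$, and Lemma 4.1(i) transfers it to $\tilde\beta_n$. □
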